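\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}

\title{Persuasion for Welfare and Accuracy in Opinion Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoefer, Koglin and Tel introduced public Bayesian persuasion in the Friedkin-Johnsen (FJ) model. They showed that a convex function of the equilibrium opinions is minimized by revealing nothing. This does not cover the social cost of the game or the accuracy of public opinion, since both also depend on the state of the world. We determine how well these objectives can be approximated, for any number of agents and any explicitly given prior over $m$ states.

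For the social cost, we characterize the networks in which full revelation is always optimal. For all directed networks, and more generally for every non-negative quadratic loss, we compute a $(1+\eps)$-approximate signaling scheme in time $m^{O(1/\eps)}$ times a polynomial. The exponent is nearly optimal under the Exponential Time Hypothesis. For minimizing the expected $p$-norm distance from a state-dependent target, we give a polynomial-time approximation scheme for every fixed integer $p\ge1$, and we rule out a fully polynomial one unless $\PP=\NP$. For $p=\infty$, a linear program gives a $3$-approximation, and every smaller constant factor is $\NP$-hard.
\end{abstract}

\section{Introduction}

People form opinions from two sources, information about the world and pressure from their peers. The FJ model~\cite{FJ} describes the second source, and Bayesian persuasion~\cite{KG} describes how an informed party can use the first. Hoefer, Koglin and Tel~\cite{HKT} combined the two. A sender observes a random state and sends a public signal. The agents update their preconceptions, and their opinions settle in the FJ equilibrium.

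In~\cite{HKT}, the sender evaluates opinions without regard to the true state. This suits a vendor who wants to sell a product whatever its quality. It also makes convex objectives easy: by Jensen's inequality, a sender who minimizes one should stay silent.

Consider instead a consumer agency that has tested the product. It wants people to approve if the product suits them and to disapprove otherwise, so its target moves with the state. Or it wants to minimize the social cost of the opinion formation game~\cite{BKO}, which charges the agents both for errors and for disagreement. Silence is now costly, because it leaves opinions wrong. Full disclosure can be costly too, because news that concerns only one prominent agent moves all of that agent's followers. Both schemes can be worse than the optimum by a factor linear in the number of agents. What should the agency announce?

Technically, this is a persuasion problem with a high-dimensional continuum of actions and a state-dependent loss. The cost of a posterior is neither convex nor concave, and the usual linear program with one signal per action is infinite. We show that the problem nevertheless has strong multiplicative approximations, and we find their limits.

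\paragraph{Contribution and Outline.}
Section~\ref{sec:model} introduces the model and the method. We approximate the cost of a posterior by the minimum of polynomially many \emph{convex upper bounds}, each indexed by a small sample of states. A single linear program (LP) then finds a scheme with one signal per bound. The samples only name the signals, and the posteriors may have full support.

In Section~\ref{sec:simple}, we show that full revelation minimizes the social cost for all priors and preconceptions if and only if no agent exerts more influence than its stubbornness plus the influence it receives. Sections~\ref{sec:quad} and~\ref{sec:dist} contain the main results, which are listed below. They concern public signals, a network that does not depend on the state, and an explicitly given prior over $m$ states. As usual, (F)PTAS stands for (fully) polynomial-time approximation scheme.

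\begin{center}\small
\begin{tabular}{lll}
\toprule
Loss to be minimized & Algorithm & Lower bound\\
\midrule
social cost, non-negative quadratic & PTAS, exponent $O(1/\eps)$ & no exponent $(1/\eps)^{1-c}$ under ETH\\
$p$-norm distance, fixed integer $p\ge 1$ & PTAS & no FPTAS unless $\PP=\NP$\\
$\infty$-norm distance & factor $3$ & factor $3-\eps$ is $\NP$-hard\\
\bottomrule
\end{tabular}
\end{center}

In Section~\ref{sec:ext}, we give a PTAS for \emph{maximizing} the distance, including $p=\infty$. We also show that minimization admits no finite factor, unless $\PP=\NP$, once the targets are replaced by state-dependent ranges. Finally, we explain how the algorithms apply outside the FJ model.

\paragraph{Related Work.}
Our model of signaling is that of~\cite{HKT}. Besides convex objectives, that paper studies range-based ones, which are also state-independent. The social cost is due to Bindel, Kleinberg and Oren~\cite{BKO}, who showed that the price of anarchy is $9/8$ in undirected networks and unbounded in directed ones. That public information can lower welfare is known from Morris and Shin~\cite{MS}. Signaling for social cost has been studied in routing games, where there are hardness results~\cite{BCKS} and a characterization of the networks in which full revelation is optimal~\cite{GHKK}.

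Persuasion with quadratic preferences goes back to Rayo and Segal~\cite{RS}. It is solved for Gaussian priors~\cite{Tamura}. Closest to our quadratic result is the work of Sayin and Ba\c{s}ar~\cite{SB} on finite priors. They formulate the problem as a completely positive program, apply convergent polyhedral approximations, and give a semidefinite relaxation that is exact for up to four states. We know of no earlier polynomial-time multiplicative guarantee for general finite priors, for either quadratic or norm losses.

With finitely many listed actions and states, persuasion is an LP~\cite{DX}. For public signals to many receivers, Cheng et al.~\cite{Cheng} obtain additive approximations from posteriors that are uniform on a few states. Related ideas give bi-criteria guarantees~\cite{Xu,CCG}. We use their approach for maximization, but it gives no multiplicative guarantee for minimization. For instance, let every target be the equilibrium under the prior. Then silence has cost zero, while in general every posterior other than the prior has positive cost.

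Several of our tools come from clustering. The sampling identity in Section~\ref{sec:quad} is due to Inaba, Katoh and Imai~\cite{IKI}. Listing sampled centers and then solving an assignment problem is a known approach to constrained clustering~\cite{DingXu}. Lemma~\ref{lem:sample} is a one-sided coreset statement. Its proof compares distribution functions coordinate by coordinate, as Carmel and Krauthgamer~\cite{CK} do for the $1$-norm with a sample size logarithmic in the dimension; see their paper for other coreset constructions. In our problem, the distribution to be summarized is itself chosen by the algorithm, so the LP must also certify that the sample represents it. The symmetric two-prover game in Section~\ref{sec:general} follows Feige et al.~\cite{FHKS}.

\section{Model and Preliminaries}\label{sec:model}

A set $V$ of $n$ agents is connected by a directed network. Agent $u$ has stubbornness $w_u>0$, and $w_{uv}\ge0$ is the influence of $v$ on $u$. A state $\theta$ is drawn from a set $\Theta$ of size $m$ according to a prior $q$. It determines a vector $s_\theta\in[0,1]^V$ of preconceptions. When the opinions are $z\in\RR^V$, agent $u$ pays
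\[
c_u(z,\theta)=w_u(z_u-s_{u,\theta})^2+\sum_{v}w_{uv}(z_u-z_v)^2 .
\]
Let $\Delta$ be the set of distributions on $\Theta$. If the agents share a belief $\mu\in\Delta$ and minimize their expected costs, the equilibrium satisfies
\begin{equation}\label{eq:foc}
w_uz_u+\sum_v w_{uv}(z_u-z_v)=w_u\sum_\theta\mu_\theta s_{u,\theta}\qquad\text{for all }u\in V .
\end{equation}
This is the FJ equilibrium for the expected preconceptions. The unique solution is $z=M\sum_\theta\mu_\theta s_\theta$, where $M$ is an invertible stochastic matrix determined by the network. Thus $z=Z\mu$, where the \emph{full revelation matrix} $Z$ of~\cite{HKT} has columns $z_\theta=Ms_\theta$.

The sender $\calS$ commits to a public \emph{signaling scheme}. We describe it by vectors $x_\sigma\in\RR^\Theta_{\ge0}$ with $\sum_\sigma x_\sigma=q$, where $x_{\theta,\sigma}$ is the joint probability of state $\theta$ and signal $\sigma$. Signal $\sigma$ induces the posterior $x_\sigma/\|x_\sigma\|_1$. \emph{No-signaling} uses a single signal, and \emph{full revelation} uses one for each state.

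The sender has a continuous loss $f(z,\theta)$. The cost of a posterior is
\[
C(\mu)=\sum_\theta\mu_\theta f(Z\mu,\theta).
\]
We extend each function $U$ on $\Delta$ to $\RR^\Theta_{\ge 0}$ by $U(x)=\|x\|_1U(x/\|x\|_1)$ and $U(0)=0$. A scheme then costs $\sum_\sigma C(x_\sigma)$. The minimum cost $\OPT$ is attained, by compactness and Carath\'eodory's theorem. All input data are rational and listed explicitly, and $|I|$ denotes the input length. We consider the following losses.

\paragraph{Social Cost and Quadratic Losses.}
The \emph{social cost} is $\sum_uc_u(z,\theta)$. More generally, a \emph{quadratic loss} is
\[
f(z,\theta)=\|Pz-t_\theta\|_\omega^2,\qquad\text{where }\|y\|_\omega^2=\sum_j\omega_jy_j^2,
\]
for a matrix $P$, vectors $t_\theta$ and weights $\omega_j>0$. This class contains the social cost and the polarization and disagreement indices, and it is closed under sums.

\paragraph{Distance from a Target.}
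For each state, $\calS$ has a target $t_\theta\in[0,1]^V$. The loss is $f(z,\theta)=\|z-t_\theta\|_p$ with $p\in\{1,2,\ldots,\infty\}$. When all targets coincide, this is the norm distance of~\cite{HKT}.

\begin{example}\rm
Let all stubbornness values and edge weights be $1$. Agent $u$ is isolated, and her preconception is $0$ or $1$. Agent $v$ listens to nobody, and his preconception is $\frac12\pm\kappa$. The four combinations are equally likely. There are $L\ge2$ followers with preconception $\frac12$ who listen only to $v$. If $z_v=\frac12+y$, each follower has opinion $\frac12+\frac y2$ and pays $y^2/2$.

The social cost is $\frac14+\kappa^2$ under no-signaling and $L\kappa^2/2$ under full revelation. Announcing only the preconception of $u$ costs $\kappa^2$. For $\kappa^2=1/(2L)$, both simple schemes lose a factor of at least $L/2$. \hfill$\blacksquare$
\end{example}

\paragraph{Preliminaries.}
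An \emph{$(\alpha,\zeta)$-cover} is a finite family of convex functions $U_\tau:\Delta\to\RR$ with
\[
C(\mu)\le\min_\tau U_\tau(\mu)\le\alpha\, C(\mu)+\zeta\qquad\text{for all }\mu\in\Delta .
\]

\begin{lemma}\label{lem:cover}
For an $(\alpha,\zeta)$-cover, the convex program
\begin{equation}\label{eq:prog}
\text{Min. }\sum_\tau U_\tau(x_\tau)\qquad\text{s.t. }\sum_\tau x_\tau=q,\quad x_\tau\ge0
\end{equation}
has value at most $\alpha\OPT+\zeta$. Every feasible solution is a scheme whose cost is at most its objective value.
\end{lemma}

\begin{proof}
The second claim holds since $C\le U_\tau$. For the first, take an optimal scheme. Assign each signal $\sigma$ to an index $\tau$ that minimizes $U_\tau(x_\sigma)$, and let $x_\tau$ be the sum of the vectors assigned to $\tau$. The extension of a convex function is homogeneous and subadditive. Hence
\[
\sum_\tau U_\tau(x_\tau)\le\sum_\sigma\bigl(\alpha C(x_\sigma)+\zeta\|x_\sigma\|_1\bigr)=\alpha\OPT+\zeta .\qedhere
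\]
\end{proof}

In all our algorithms, $U_\tau(\mu)$ is the minimum of a linear function of $\mu$ and auxiliary variables, subject to linear constraints. Multiplying the constant terms by $\|x\|_1=\sum_\theta x_\theta$ gives the same kind of description of $U_\tau(x)$. Program~\eqref{eq:prog} is then an LP, which we solve exactly.

\begin{lemma}\label{lem:three}
Let $f(z,\theta)=\|Pz-t_\theta\|$ for any norm. The functions
\[
U_\tau(\mu)=\|PZ\mu-t_\tau\|+\sum_\theta\mu_\theta\|t_\tau-t_\theta\|,\qquad\tau\in\Theta,
\]
form a $(3,0)$-cover.
\end{lemma}

\begin{proof}
Each $U_\tau$ is convex, and $U_\tau\ge C$ by the triangle inequality. Draw $\tau$ from $\mu$. The first term has expectation $C(\mu)$. The second has expectation at most $2C(\mu)$, by the triangle inequality through $PZ\mu$.
\end{proof}

\begin{lemma}\label{lem:zero}
For quadratic losses and $p$-norm distances, one can compute in polynomial time either a scheme of cost $0$ or a rational number $\rho$ with $0<\rho\le\OPT$.
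\end{lemma}

\begin{proof}
Solve~\eqref{eq:prog} for the cover of Lemma~\ref{lem:three} in the $\infty$-norm, where $P$ is the identity in the case of distances. This is an LP of polynomial size. Let $\lambda$ be its value. If $\lambda=0$, its solution has cost $0$ in every norm. Otherwise, every scheme has $\Ex\|Pz-t_\theta\|_\infty\ge\lambda/3$. We take $\rho=\lambda/3$ for distances and, by Jensen's inequality, $\rho=(\lambda/3)^2\min_j\omega_j$ for quadratic losses.
\end{proof}

We assume from now on that such a $\rho$ is known. To keep the programs linear, we also approximate powers. Given an integer $p\ge1$ and rationals $\delta,\eta\in(0,1]$, let $i_0\ge 0$ be the least integer with $(1+\delta)^{-i_0}\le\eta$. Let $\psi$ interpolate $|y|^p$ linearly between the points $0$ and $\pm(1+\delta)^{-i}$, $0\le i\le i_0$. Then $\psi$ is convex, has $O(1+\delta^{-1}\log(1/\eta))$ pieces, and satisfies
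\begin{equation}\label{eq:psi}
|y|^p\le\psi(y)\le(1+\delta)^p|y|^p+\eta\qquad\text{for }y\in[-1,1].
\end{equation}

\section{Optimality of Full Revelation}\label{sec:simple}

We first identify the networks in which a sender who minimizes social cost can gain by withholding information. Define
\[
\beta_u=w_u+\sum_vw_{uv}-\sum_vw_{vu},
\]
and call $u$ an \emph{influencer} if $\beta_u<0$. Undirected and Eulerian networks have no influencers.

\begin{theorem}\label{thm:simple}
In a given network, full revelation minimizes the social cost for all priors and preconceptions if and only if there is no influencer. If there are $j$ influencers, then some optimal scheme uses only posteriors supported on at most $j+1$ states.
\end{theorem}

\begin{proof}
Let $z=Z\mu$ and $\bar s=\sum_\theta\mu_\theta s_\theta$. Multiply~\eqref{eq:foc} by $2z_u$ and sum over $u$. Since $2z_u(z_u-z_v)=(z_u-z_v)^2+z_u^2-z_v^2$, we obtain
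\[
2\sum_uw_u\bar s_uz_u=\sum_u(w_u+\beta_u)z_u^2+\sum_{u,v}w_{uv}(z_u-z_v)^2 .
\]
Substituting this into the expected social cost gives
\begin{equation}\label{eq:sc}
C(\mu)=\sum_\theta\mu_\theta\sum_uw_us_{u,\theta}^2-\sum_u\beta_u(Z\mu)_u^2 .
\end{equation}
Consider the polytope of all $\mu'\in\Delta$ that give each influencer the same opinion as $\mu$. By~\eqref{eq:sc}, $C$ is concave on this polytope. We can thus split a signal with posterior $\mu$ into signals whose posteriors are vertices, without raising the cost. The polytope is defined by non-negativity and $j+1$ equations, so its vertices have support size at most $j+1$. For $j=0$, this yields full revelation.

Conversely, let $\beta_u<0$. Take two equally likely states with preconceptions $\frac12\one\pm\kappa M^{-1}e_u$, where $e_u$ is the unit vector of $u$ and $\kappa>0$ is small. The columns of $Z$ are $\frac12\one\pm\kappa e_u$. By~\eqref{eq:sc}, full revelation costs $-\beta_u\kappa^2>0$ more than no-signaling.
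\end{proof}

\section{Quadratic Objectives}\label{sec:quad}

\subsection{Approximation Scheme}

With many influencers, \eqref{eq:sc} can be convex in many directions and concave in many others. A different decomposition of $C$ lets us remove the concave part by guessing a few states.

\begin{theorem}\label{thm:quad}
For every quadratic loss and every $\eps\in(0,1]$, a scheme of cost at most $(1+\eps)\OPT$ can be computed in time $m^{O(1/\eps)}\cdot\mathrm{poly}(|I|,1/\eps)$. In particular, this holds for the social cost in every directed network.
\end{theorem}

\begin{proof}
Let $T$ be the matrix with columns $t_\theta$. After rescaling rows and weights, the entries of $PZ-T$ lie in $[-1,1]$. We have
\[
C(\mu)=\mathrm{Var}(\mu)+\|(PZ-T)\mu\|_\omega^2,\qquad\text{where }\mathrm{Var}(\mu)=\sum_\theta\mu_\theta\|t_\theta-T\mu\|_\omega^2 .
\]
Let $k=\lceil2/\eps\rceil$. Take $\psi$ from~\eqref{eq:psi} with $p=2$, $\delta=\eps/5$ and $\eta=\min\{1,\eps\rho/(2\sum_j\omega_j)\}$. For $\tau=(\theta_1,\ldots,\theta_k)\in\Theta^k$, put $\bar t_\tau=\frac1k\sum_it_{\theta_i}$ and
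\[
U_\tau(\mu)=\sum_\theta\mu_\theta\|t_\theta-\bar t_\tau\|_\omega^2+\sum_j\omega_j\,\psi\bigl(((PZ-T)\mu)_j\bigr).
\]
This function is convex and piecewise linear. Its first sum equals $\mathrm{Var}(\mu)+\|\bar t_\tau-T\mu\|_\omega^2$, so $U_\tau\ge C$.

Now draw $\theta_1,\ldots,\theta_k$ independently from $\mu$. Then $\Ex\|\bar t_\tau-T\mu\|_\omega^2=\mathrm{Var}(\mu)/k$. Together with~\eqref{eq:psi}, this gives $\Ex\, U_\tau(\mu)\le(1+\eps/2)C(\mu)+\eps\rho/2$. The $m^k$ functions therefore form a $(1+\eps/2,\eps\rho/2)$-cover, and Lemma~\ref{lem:cover} applies.
\end{proof}

\subsection{Running Time}

The exponent in Theorem~\ref{thm:quad} is nearly optimal, even in very simple networks. We use the following result of Guruswami et al.~\cite{GLRSW}, which was sharpened in~\cite{BKM}. Consider constraint satisfaction problems with $k$ variables, $O(k)$ constraints on two variables each, and an alphabet of size $N$. Under the Exponential Time Hypothesis (ETH), there is a constant $\delta\in(0,1)$ with the following property. For no computable $F$ and constant $c>0$ can one distinguish, in time $F(k)N^{O(k^{1-c})}$, satisfiable instances from those in which every assignment violates at least a $\delta$-fraction of the constraints.

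\begin{theorem}\label{thm:eth}
Under ETH, no algorithm computes a $(1+\eps)$-approximation for the social cost in time $F(1/\eps)\cdot|I|^{O((1/\eps)^{1-c})}$, for any computable $F$ and constant $c>0$. This holds even for networks with unit weights that consist of directed stars and isolated agents.
\end{theorem}

\begin{proof}
Take an instance with $K=O(k)$ constraints. We may assume that every variable occurs in a constraint and that each constraint has a satisfying pair. Form one \emph{group} for each variable and each constraint, $h\le3K$ groups in total. The \emph{choices} in the group of a variable are its values. Those in the group of a constraint are its satisfying pairs. Let $m_g$ be the number of choices in group $g$.

Each choice $\theta$ gets a $0/1$-vector $a_\theta$, indexed by triples $(e,v,i)$ of a constraint $e$, a variable $v$ of $e$, and a value $i$. The entry is $1$ if $\theta$ belongs to the group of $e$ or of $v$ and assigns $i$ to $v$. Note that $\|a_\theta\|_2^2\le 2K$. For non-negative weights $x$, define
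\[
\Phi(x)=\min_y\sum_\theta x_\theta\|a_\theta-y\|_2^2 .
\]
This function is homogeneous, monotone and concave.

Suppose $x$ selects one choice of weight $1$ from each group. Let $J$ count the pairs $(e,v)$, out of $2K$, for which the two selected choices agree on $v$. Then
\[
\Phi(x)=\sum_\theta x_\theta\|a_\theta\|_2^2-\frac1h\Bigl\|\sum_\theta x_\theta a_\theta\Bigr\|_2^2=4K-\frac{4K+2J}{h}.
\]
A satisfying assignment gives the value $\Phi_0=4K-8K/h$. In a no-instance, $J\le2K-\delta K$, so every selection gives at least $\Phi_1=\Phi_0+2\delta/3$. Note that $\Phi_1\le4K$. The three properties of $\Phi$ imply that in a no-instance
\begin{equation}\label{eq:groups}
\Phi(x)\ge\lambda\Phi_1\quad\text{whenever every group has total weight at least }\lambda\ge0 .
\end{equation}

\emph{The game.} The states are the choices, a trigger state $*$, and a sink $o_g$ for each group. Choices have weight $1$. The other $h+1$ states have weight $\eta=\delta/(24K(h+1))$ and $a_\theta=0$. The prior is the weight divided by the total weight $\Omega$. We multiply all probabilities and costs by $\Omega$. Define vectors in $\RR^h$ by
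\[
b_\theta=e_g\ \text{ for a choice $\theta$ in group $g$},\qquad b_*=-\one/\eta,\qquad b_{o_g}=-(m_g-1)e_g/\eta .
\]
Choose an inverse-polynomial $\kappa>0$ with $\kappa^2\Omega\max_\theta\|b_\theta\|_2^2\le\delta/12$. Choose a polynomially bounded integer $L$ with $\Lambda:=L\kappa^2/2\ge24\Omega K^2/\delta$.

For each coordinate of $a$, there is an isolated agent whose preconception is that coordinate. For each group $g$, there is a center who listens to nobody and has preconception $\frac12+\kappa b_{g,\theta}\in[0,1]$. Each center has $L$ followers with preconception $\frac12$. For a signal with vector $x$, the isolated agents pay $\Phi(x)$, and the followers pay
\[
\Lambda\Bigl\|\sum_\theta x_\theta b_\theta\Bigr\|_2^2\Big/\|x\|_1 .
\]
The centers pay the conditional variances of their preconceptions. Over all signals, this totals between $0$ and $\delta/12$.

\emph{Satisfiable instances.} Pool $*$ with the $h$ choices of a satisfying assignment. Give every other choice its own signal, together with a $1/(m_g-1)$-fraction of the sink of its group. If $m_g=1$, the sink gets its own signal. Every signal has $\sum_\theta x_\theta b_\theta=0$, so the followers pay nothing. The trigger and the sinks add at most $(h+1)\eta\cdot2K=\delta/12$ to the cost of the isolated agents. The total cost is at most $\Phi_0+\delta/6$.

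\emph{No-instances.} Consider any scheme. Put $\varphi_\sigma=x_{*,\sigma}/\eta$, so that $\sum_\sigma\varphi_\sigma=1$. Let $x_\sigma(g)$ be the weight of the choices of group $g$ in signal $\sigma$. Define the deficit
\[
r_\sigma=\max\{0,\ \varphi_\sigma-\min_g x_\sigma(g)\},\qquad r=\sum_\sigma r_\sigma .
\]
By~\eqref{eq:groups}, the isolated agents pay at least $(\varphi_\sigma-r_\sigma)\Phi_1$. Coordinate $g$ of $\sum_\theta x_{\theta,\sigma}b_\theta$ is at most $x_\sigma(g)-\varphi_\sigma$, so the followers pay at least $\Lambda r_\sigma^2/\|x_\sigma\|_1$. By the Cauchy-Schwarz inequality, the total cost is at least
\[
(1-r)\Phi_1+\frac{\Lambda r^2}{\Omega}\ \ge\ \Phi_1-\frac{\Omega\Phi_1^2}{4\Lambda}\ \ge\ \Phi_1-\frac\delta6\ =\ \Phi_0+\frac\delta2 .
\]
Since $\Phi_0+\delta/6\le4K$, an approximation with $\eps=\delta/(13K)$ separates the two cases. The game has size $\mathrm{poly}(k,N)$ and $1/\eps=O(k)$, which proves the theorem.
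\end{proof}

\section{Distance-Based Objectives}\label{sec:dist}

\subsection{Finite $p$}

For a norm, the cost of a posterior no longer splits into a variance and a bias. Guessing the mean target is therefore not enough. We guess a sample of targets instead and measure the distance of the equilibrium from the sample. The LP could exploit this by pooling states that the sample does not represent. We prevent this with a correction term, which is the largest amount by which the sample underestimates the loss of any opinion. The next lemma shows that this term can be made non-positive in expectation. Because it bounds an expectation, we can sum it over the agents without increasing the sample size.

\begin{lemma}\label{lem:sample}
For $p\ge1$ and $\delta\in(0,\frac12]$, there is $k=O_p(\delta^{-2p}\log(1/\delta))$ with the following property. Let $X$ be a real random variable with finite support, and let $X_1,\ldots,X_k$ be independent copies. Put $F(y)=\Ex|y-X|^p$ and $\hat F(y)=\frac1k\sum_i|y-X_i|^p$. Then
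\[
\Ex\ \sup_{y\in\RR}\bigl((1-\delta)F(y)-\hat F(y)\bigr)\le0 .
\]
\end{lemma}

\begin{proof}
Translate $X$ so that $F$ is minimized at $0$. Write $v=F(0)$ and $\hat v=\hat F(0)$, and let $Y$ be the supremum in the statement. Since $|y|^p\le2^{p-1}(F(y)+v)\le2^pF(y)$, we have
\begin{equation}\label{eq:growth}
F(y)\ge v/2+2^{-p-1}|y|^p .
\end{equation}
Put $\kappa=\delta/8$ and $B=p(1+p2^{p-1}/\kappa)^{p-1}\ge 1$. For all reals $y$ and $t$,
\begin{equation}\label{eq:elem}
\bigl||y-t|^p-|t|^p\bigr|\le p|y|(|y|+|t|)^{p-1}\le\kappa|t|^p+B|y|^p .
\end{equation}
Indeed, the middle expression is at most $\kappa|t|^p$ if $p2^{p-1}|y|\le\kappa|t|$, and at most $B|y|^p$ otherwise.

Let $D$ be the largest difference between the true and the empirical probability of a half-line. Call the sample \emph{good} if $D\le\xi:=\delta/(2^{p+2}B)$, and \emph{bad} otherwise.

For fixed $y$, the function $t\mapsto|y-t|^p-|t|^p$ is monotone, because $|\cdot|^p$ is convex. Clip its values to $[-B|y|^p,B|y|^p]$. By~\eqref{eq:elem}, this changes it by at most $\kappa|t|^p$. The superlevel sets of the clipped function are half-lines, so its true and empirical means differ by at most $2B|y|^pD$. Hence
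\[
F(y)-\hat F(y)\le v-\hat v+\kappa(v+\hat v)+2BD|y|^p .
\]
Subtract $\delta F(y)$ and use~\eqref{eq:growth}. For a good sample, we obtain
\[
Y\le R:=v-\hat v+\kappa(v+\hat v)-\delta v/2 .
\]
Note that $\Ex R=-\delta v/4$ and that $R\ge-\hat v$ for every sample.

Exchanging $y$ and $t$ in~\eqref{eq:elem} gives $F(y)\le(1+\kappa)|y|^p+Bv$ and $\hat F(y)\ge(1-\kappa)|y|^p-B\hat v$. Since $(1-\delta)(1+\kappa)\le1-\kappa$, every sample satisfies $Y\le B(v+\hat v)$. Combining the two bounds,
\[
Y\le R+2B(v+\hat v)\one_{\mathrm{bad}} .
\]
It remains to control the last term, in which $\hat v$ and the bad event are dependent. Let $D'$ be defined like $D$, but from $X_2,\ldots,X_k$ only. Then $D\le D'+1/k$. For $k\ge2/\xi$, a bad sample thus has $D'>\xi/2$. This event is independent of $X_1$. By the Dvoretzky-Kiefer-Wolfowitz inequality~\cite{Massart}, its probability is at most $\pi=2\exp(-(k-1)\xi^2/2)$. By symmetry,
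\[
\Ex[(v+\hat v)\one_{\mathrm{bad}}]=\Ex[(v+|X_1|^p)\one_{\mathrm{bad}}]\le2v\pi .
\]
Hence $\Ex Y\le-\delta v/4+4Bv\pi$. This is non-positive once $\pi\le\delta/(16B)$, which holds for some $k=O_p(\delta^{-2p}\log(1/\delta))$.
\end{proof}

\begin{theorem}\label{thm:lp}
Fix an integer $p\ge1$. For the loss $\|z-t_\theta\|_p$ and every $\eps\in(0,\frac12]$, a scheme of cost at most $(1+\eps)\OPT$ can be computed in time $m^{O_p(\eps^{-2p}\log(1/\eps))}\cdot\mathrm{poly}(|I|,1/\eps)$.
\end{theorem}

\begin{proof}
Let $\delta$ be a sufficiently small constant multiple of $\eps/p$, and take $k$ from Lemma~\ref{lem:sample}.

\emph{Separating the agents.} For $r>0$, put $a_r=1/(pr^{p-1})$ and $b_r=(p-1)r/p$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:young}
d\le a_rd^p+b_r\qquad\text{for all }d\ge0 .
\end{equation}
If $d\le r$, the right-hand side is at most $r$. Let $\mathcal R$ be the set of integer powers of $1+\delta$ in $[\delta\rho,(1+\delta)n]$. Let $a_{\min}$ and $a_{\max}$ be the extreme values of $a_r$ on $\mathcal R$. A \emph{lift} of $\mu$ is a distribution $\nu$ on $\Theta\times\mathcal R$ with marginal $\mu$. Take $\psi$ from~\eqref{eq:psi} with $\eta=\min\{1,\delta\rho/(2na_{\max})\}$, and define
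\[
H_{u,\nu}(y)=\sum_{\theta,r}\nu_{\theta,r}\,a_r\,\psi(y-t_{u,\theta})\qquad\text{for }y\in[0,1].
\]
By~\eqref{eq:psi} and~\eqref{eq:young}, every lift satisfies
\begin{equation}\label{eq:lift}
C(\mu)\le\sum_{\theta,r}\nu_{\theta,r}b_r+\sum_uH_{u,\nu}((Z\mu)_u).
\end{equation}

\emph{The cover.} An index $\tau=(W,\theta_1,\ldots,\theta_k)$ consists of $k$ states and an integer power $W$ of $1+\delta$ in $[a_{\min},(1+\delta)a_{\max}]$. With $\Gamma=(1+\delta)^p/(1-\delta)$, define
\begin{align*}
G_{u,\tau}(y)&=\frac{\Gamma W}{k}\sum_{i=1}^k\psi(y-t_{u,\theta_i}),\\
U_\tau(\mu)&=\min_{\nu\text{ lift of }\mu}\Bigl\{\sum_{\theta,r}\nu_{\theta,r}b_r+\sum_u\Bigl(G_{u,\tau}((Z\mu)_u)+\max_{y\in[0,1]}\bigl(H_{u,\nu}(y)-G_{u,\tau}(y)\bigr)\Bigr)\Bigr\}.
\end{align*}
The maximum is the correction term, and it may be negative. Choosing $y=(Z\mu)_u$ in it and using~\eqref{eq:lift} shows $U_\tau\ge C$.

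The function $H_{u,\nu}-G_{u,\tau}$ is piecewise linear in $y$. Its maximum is attained at $0$, at $1$, or at a breakpoint of $\psi$ shifted by some $t_{u,\theta}$. These points do not depend on $\nu$. The correction term is therefore a maximum of polynomially many affine functions of $\nu$. Since $G_{u,\tau}$ is convex and piecewise linear, $U_\tau$ is convex and is described by an LP of polynomial size.

\emph{Quality of the cover.} Fix $\mu$, and put $z=Z\mu$ and $d_\theta=\|z-t_\theta\|_p\le n$. Let $r(\theta)$ be the least element of $\mathcal R$ that is at least $d_\theta$. Then $r(\theta)\le(1+\delta)(d_\theta+\delta\rho)$. Let $\nu$ be the lift that pairs $\theta$ with $r(\theta)$. Put $A=\sum_\theta\mu_\theta a_{r(\theta)}$, and choose $W\in[A,(1+\delta)A]$.

Draw $\theta_1,\ldots,\theta_k$ independently with probabilities $\mu_\theta a_{r(\theta)}/A$. Let $F_u$ and $\hat F_u$ be the functions of Lemma~\ref{lem:sample} for $X_i=t_{u,\theta_i}$. By~\eqref{eq:psi},
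\[
H_{u,\nu}(y)-G_{u,\tau}(y)\le\Gamma A\bigl((1-\delta)F_u(y)-\hat F_u(y)\bigr)+A\eta .
\]
By Lemma~\ref{lem:sample}, each correction term has expectation at most $A\eta$. With $\Gamma'=(1+\delta)^{p+1}\Gamma$, we also have $\Ex\, G_{u,\tau}(z_u)\le\Gamma'A(F_u(z_u)+\eta)$. Finally, $A\sum_uF_u(z_u)=\sum_\theta\mu_\theta a_{r(\theta)}d_\theta^p$. Therefore
\begin{align*}
\Ex\, U_\tau(\mu)&\le\Gamma'\Bigl(\sum_\theta\mu_\theta\bigl(a_{r(\theta)}d_\theta^p+b_{r(\theta)}\bigr)+2nA\eta\Bigr)\\
&\le\Gamma'\Bigl(\sum_\theta\mu_\theta\, r(\theta)+\delta\rho\Bigr)\ \le\ (1+\delta)\Gamma'\bigl(C(\mu)+2\delta\rho\bigr).
\end{align*}
Some $\tau$ meets this bound. By Lemma~\ref{lem:cover}, the LP~\eqref{eq:prog} yields a scheme of cost at most $(1+\delta)(1+2\delta)\Gamma'\OPT\le(1+\eps)\OPT$. There are $m^k\cdot\mathrm{poly}(|I|,1/\eps)$ indices, which gives the running time.
\end{proof}

We do not claim that this exponent is optimal. Proposition~\ref{prop:nofptas} below shows that the running time cannot be polynomial in $|I|$ and $1/\eps$ unless $\PP=\NP$.

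\subsection{General Case}\label{sec:general}

Lemma~\ref{lem:three} gives a factor of $3$ for every norm, using only the triangle inequality. For the maximum norm, this is the best possible.

\begin{theorem}\label{thm:inf}
For the loss $\|z-t_\theta\|_\infty$, a $3$-approximate scheme can be computed in polynomial time. For every constant $\eps>0$, computing a $(3-\eps)$-approximate scheme is $\NP$-hard.
\end{theorem}

\begin{proof}
The algorithm follows from Lemmas~\ref{lem:cover} and~\ref{lem:three}.

For hardness, we start from gap $3$-coloring. There is a constant $c>0$ such that it is $\NP$-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a $c$-fraction of the edges monochromatic~\cite{Petrank}. We assume there are no isolated vertices. Consider the following two-prover game. One prover receives a random edge and answers with one of its six proper colorings. The other receives a random endpoint of this edge and answers with a color. They win if the answers agree. In a no-instance, they win with probability at most $1-c/2$.

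Fix $\delta\in(0,1]$. By the parallel repetition theorem~\cite{Raz}, a constant number of parallel repetitions lowers this probability to at most $\delta$. In a yes-instance, the provers can use a proper coloring and permute its colors independently and uniformly in each repetition. This random strategy always wins, and its answer to each question is uniformly distributed.

Let $Q$ be the disjoint union of the question sets of the repeated game. Let $\pi(v,w)$ be the distribution of the pair of questions, listed in random order, and let $\pi_v>0$ be its marginal. The states are the pairs $(v,i)$ of a question $v\in Q$ and a possible answer $i$. The prior splits $\pi_v$ equally among the answers to $v$. For $\mu\in\Delta$, define the linear functions
\[
\mu(v)=\sum_i\mu_{v,i},\qquad\acc_{v,i}(\mu)=\sum_{w}\frac{\pi(v,w)}{\pi_v\pi_w}\sum_{j:\ (v,i),(w,j)\text{ win}}\mu_{w,j}.
\]
We record two facts.
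\begin{itemize}
\item[(Y)] In a yes-instance, there is a scheme in which every posterior $\mu$ satisfies $\mu(v)=\pi_v$ for all $v$, $\acc_\theta(\mu)\in[0,1]$ for all $\theta$, and $\acc_\theta(\mu)=1$ for all $\theta$ in the support of $\mu$.
\item[(N)] In a no-instance, $\sum_\theta\mu_\theta\acc_\theta(\mu)\le4\delta$ whenever $\mu(v)\le(1+\delta)\pi_v$ for all $v$.
\end{itemize}
For (Y), map each realization of the random strategy to the posterior that puts mass $\pi_v$ on its answer to $v$. These posteriors have the stated properties and average to the prior. For (N), let the provers answer $v$ with $i$ with probability $\mu_{v,i}/\mu(v)$, and arbitrarily if $\mu(v)=0$. The sum in (N) is at most $(1+\delta)^2$ times their winning probability.

We may specify the opinions as arbitrary affine functions of $\mu$ and the targets as arbitrary rationals. To realize them, use the empty network, take the values at the point masses as preconceptions, and apply $y\mapsto\frac12+\kappa y$ to all preconceptions and targets for a small $\kappa>0$. This multiplies all costs by $\kappa$.

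For each question $v$, create a \emph{guard} with target $0$ and opinion $\frac3\delta(\mu(v)/\pi_v-1)$. For each state $\theta$, create an agent with opinion $2\acc_\theta(\mu)-1$. Its target is $2$ in state $\theta$ and $0$ in all other states.

The scheme from (Y) has cost $1$. Now consider any posterior $\mu$ in a no-instance. If $\mu(v)>(1+\delta)\pi_v$ for some $v$, then its guard forces $C(\mu)>3$. Otherwise, we look at the agent of the realized state and use (N):
\[
C(\mu)\ge\sum_\theta\mu_\theta\bigl(3-2\acc_\theta(\mu)\bigr)\ge3-8\delta .
\]
Choosing $\delta<\eps/8$ completes the proof.
\end{proof}

The empty network is not essential here. Since $M$ is invertible and stochastic, the same opinions can be realized on any network with the right number of agents, as in the proof of Theorem~\ref{thm:simple}.

\begin{proposition}\label{prop:nofptas}
For every integer $p\ge1$, minimizing the loss $\|z-t_\theta\|_p$ has no FPTAS unless $\PP=\NP$.
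\end{proposition}

\begin{proof}
Use the construction above with $\delta=1/8$, and keep the guards. Put $\gamma=1/(8m)$. Give the agent of state $\theta$ the opinion $y_\theta(\mu)=\gamma\acc_\theta(\mu)\ge0$, with target $1$ in state $\theta$ and $0$ otherwise.

Let $p\ge2$. The scheme from (Y) costs at most $\sqrt{(1-\gamma)^2+m\gamma^2}\le1-3\gamma/4$. In a no-instance, the guards and (N) give $C(\mu)\ge1-\gamma/2$ for all $\mu$.

Let $p=1$. The function $S(\mu)=\sum_\theta y_\theta(\mu)$ is linear, so it averages to $S(q)\le1$ under every scheme. The scheme from (Y) costs $1+S(q)-2\gamma$. In a no-instance, a posterior with some $\mu(v)>(1+\delta)\pi_v$ costs at least $3+S(\mu)-1$. Every other posterior costs at least $1+S(\mu)-2\sum_\theta\mu_\theta y_\theta(\mu)\ge1+S(\mu)-\gamma$. Hence $\OPT\ge1+S(q)-\gamma$.

In both cases, the relative gap is $\Omega(1/m)$.
\end{proof}

\section{Extensions}\label{sec:ext}

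Hoefer, Koglin and Tel also consider a sender who wants to drive opinions away from a target. With state-dependent targets, this direction turns out to be easier, and the sparse posteriors of Cheng et al.~\cite{Cheng} suffice.

\begin{proposition}
Maximizing the expected value of $\|z-t_\theta\|_p$ has a PTAS for every $p\in\{1,2,\ldots,\infty\}$.
\end{proposition}

\begin{proof}
Here $\OPT$ denotes the maximum. Split each posterior $\mu$ of an optimal scheme into the empirical distributions $\hat\mu$ of $k$ independent samples $\theta_1,\ldots,\theta_k$ from $\mu$. This gives a scheme, since $\Ex\hat\mu=\mu$. By symmetry and by Jensen's inequality conditioned on $\theta_1$,
\begin{align*}
\Ex\, C(\hat\mu)=\Ex\|Z\hat\mu-t_{\theta_1}\|_p&\ge\Ex\bigl\|(1-\tfrac1k)(Z\mu-t_{\theta_1})+\tfrac1k(z_{\theta_1}-t_{\theta_1})\bigr\|_p\\
&\ge(1-\tfrac1k)C(\mu)-\tfrac1k\sum_\theta\mu_\theta\|z_\theta-t_\theta\|_p .
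\end{align*}
The last sum averages to the value of full revelation, which is at most $\OPT$. The new scheme thus has value at least $(1-2/k)\OPT$. The best mixture of the at most $m^k$ empirical distributions with mean $q$ is found by an LP. It suffices to take $k=\lceil4/\eps\rceil$ and to round the objective coefficients down within relative error $\eps/2$.
\end{proof}

For minimization, it matters that the targets are points. Suppose instead that each agent has a state-dependent range, and that the loss is a norm of the distances of the opinions from their ranges. Then no finite approximation factor is possible unless $\PP=\NP$. To see this, take the opinions from Theorem~\ref{thm:inf} with $\delta=1/8$. Give the guards the range $\{0\}$. Give the agent of state $\theta$ the range $\{1\}$ in state $\theta$ and $[-1,1]$ otherwise. By (Y) and (N), the optimum is zero in yes-instances and positive in no-instances.

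Finally, the algorithms use only that the equilibrium is a known affine function of the posterior. They therefore apply to the multi-issue FJ model and the French-DeGroot consensus model discussed in~\cite{HKT}. They also apply to public signaling in any game whose unique equilibrium solves a linear system in which only the right-hand side depends on the belief, and does so linearly. In particular, consider the model of Sayin and Ba\c{s}ar~\cite{SB}, where a receiver reports the posterior mean of a vector and the sender's cost is a quadratic form in the vector and the report. If this form is rational and positive semidefinite, it is a weighted sum of squares of rational linear forms. Theorem~\ref{thm:quad} then gives a PTAS for every explicitly given finite prior, in every dimension.

\end{document}
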